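# Innovation under Feedback: The Exact Price of Not Hallucinating

Claude

*Autonomous unpublished manuscript*

## Abstract

Das and Srivastava (2026) showed that, in the Kalai–Vempala framework, a language model that produces statements outside its training data must hallucinate with high probability. They left open how far feedback can change this. We determine the amount of feedback required. Suppose that at most $K$ of $N$ statements are facts, and that $r$-Regular Facts holds for every corpus. A model that spreads its innovations over $T$ statements, and gets a fraction $a$ of them right, needs $T\,d(a\|\beta^*)-o(T)$ nats of feedback, whatever form the feedback takes. Here $d$ is the one-sided binary relative entropy and $\beta^*=1-(T/K)^{rK/N}$. For every $r>1$ we construct a meta-distribution attaining this bound, while for $r=1$ the correct value is $\beta^*=K/N$.

The difference can be drastic. There are sparse, $1.01$-regular meta-distributions in which $\log_2N$ bits let a model generate $N^{0.9}$ new statements, almost all true. Our main tool is a sharp coupling that covers the unseen facts by a set with independent elements. We also obtain the optimal failure probability for "innovation implies hallucination" without feedback.

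## 1 Introduction

A language model hallucinates when it generates a plausible but false statement. Kalai and Vempala (2024) introduced a framework in which this can be studied without reference to any architecture. A document distribution is drawn from a meta-distribution, its support is the set of facts, and the model is trained on a sample from it. Facts are assumed to be *sparse*. They are also assumed to be *regular*: given the corpus, no unseen statement is more than $r$ times as likely to be a fact as the average unseen statement.

Das and Srivastava (2026) observed that these assumptions make hallucination almost equivalent to *innovation*, the assignment of probability to unseen statements. They interpret this as a consequence of training without semantic feedback, and suggest that feedback might reduce hallucination while preserving innovation.

Feedback can certainly supply facts one at a time. The question is whether it can *generalize*, so that a little feedback yields many true statements. Regularity does not obviously prevent this. It constrains only single-statement posteriors, and only after conditioning on positive examples, whereas feedback can reveal any property of the world.

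**Contributions.** Let $N$ be the number of statements, let $K$ bound the number of facts, and put $\varepsilon=rK/N$. Call the true fraction of a model's innovation mass its *accuracy*.

Our main result (Theorem 4.4) determines how much feedback is needed for accuracy $a$ when the innovation mass is spread over $T$ statements. In the most favorable $r$-regular meta-distribution, the answer is $T(d(a\|\beta^*)+o(1))$ nats, where

$$
\beta^*=\begin{cases}K/N,& r=1,\\ 1-(T/K)^{\varepsilon},& r>1.\end{cases}\tag{1}
$$

For $r>1$ and $T=K^{c}$ with $0<c<1$, this gives a threshold at $K\approx N/\ln N$.

- Well below the threshold, feedback hardly generalizes. Avoiding hallucination costs $\log_2(N/K)-\log_2(r\ln(K/T))+o(1)$ bits per new statement.
- Well above it, $\log_2N$ bits in total can remove almost all hallucination, even though facts are still sparse.

The lower bound comes from a structural theorem (Theorem 3.3). The unseen facts of any regular meta-distribution can be covered, with high probability, by a random set that includes each statement independently with probability about $\varepsilon\ln K$.

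We also find the limits of the bounds without feedback. For a model supported on $s$ unseen statements, the probability of not hallucinating is at most $\prod_{i=1}^s\frac{i\varepsilon}{1+(i-1)\varepsilon}$, where the previous bound was about $\varepsilon$. For a broadly spread model, the accuracy at confidence $1-\delta$ is at most about $\varepsilon\ln(1/\delta)$, where the previous bound was about $\varepsilon/\delta$. A single construction (Section 5) shows that all these results are sharp for every $r>1$.

**Related Work.** Our starting point is Das and Srivastava (2026). Kalai et al. (2025) extend the calibration bounds to prompts, and Hanneke et al. (2018) study generation with a validity oracle. The closest information-theoretic results are the memory bounds of Guo and Li (2026), Wang et al. (2026) and Xu et al. (2026). They draw the arbitrary facts uniformly at random. For uniform facts our relative-entropy formula is a standard large-deviation calculation. What is new here is the treatment of all regular meta-distributions, and the different answer they give.

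Our coupling uses exponential thresholds, as in Sellke (1983) and the soft local times of Popov and Teixeira (2015). Its tail estimate follows the stopping-time idea behind the martingale John–Nirenberg inequality (Garsia, 1973). Its conclusion resembles the spread lemma (Alweiss et al., 2021; Frankston et al., 2021; Mossel et al., 2022). That lemma assumes that the probability of containing a given set decays exponentially with the set's size. Under regularity the decay can be merely polynomial (Proposition 5.2).

## 2 The Kalai–Vempala Framework with Feedback

**Notation.** Let $\Omega$ be a set of $N$ statements. A document distribution $p$ on $\Omega$ is drawn from a meta-distribution $D$. Its facts are $F=\operatorname{supp}(p)$ and its hallucinations are $H=\Omega\setminus F$. A corpus $X$ consists of $n$ independent samples from $p$. We write $O$ for the set of statements in $X$, and $U=\Omega\setminus O$.

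A model outputs a distribution $g$ on $\Omega$, with innovation rate $g(U)$ and hallucination rate $g(H)$. For $a\in[0,1]$ and $\beta\in(0,1)$, put

$$
d(a\|\beta)=a\ln\frac a\beta+(1-a)\ln\frac{1-a}{1-\beta}\quad\text{if }a\ge\beta,
$$

and $d(a\|\beta)=0$ otherwise.

**Definition 2.1 (Feedback, breadth and accuracy).** A *model with $b$ bits of feedback* outputs $g=\mathcal A(X,W)$. The message $W$ takes at most $2^b$ values, and its law may depend arbitrarily on $(p,X)$. The model has *breadth $T$* if it always satisfies $g(U)>0$ and $g(y)\le g(U)/T$ for every $y\in U$. Its *accuracy* is

$$
\operatorname{acc}(g)=\frac{g(F\cap U)}{g(U)}=1-\frac{g(H)}{g(U)}.
$$

The message may consist of answers to adaptive questions, preference labels, or a retrieved document. Our lower bounds extend to randomized models by fixing their coins. Some breadth requirement is needed, since a model that is told one unseen fact could simply repeat it.

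### 2.1 Regularity Assumptions

**Assumption 2.2 ($K$-sparsity).** Almost surely $|F|\le K$.

**Assumption 2.3 ($r$-Regular Facts).** For every corpus $X$ of positive probability and every $y\in U$,

$$
\Pr[y\in F\mid X]\le r\,\frac{\mathbb E[\,|F\cap U|\mid X]}{|U|}.
$$

The case $r=1$ is Regular Facts. We call $D$ *$(K,r)$-regular* if both assumptions hold, and assume throughout that $\varepsilon:=rK/N<1$. Since $(K-|O|)/(N-|O|)\le K/N$, such a $D$ satisfies

$$
\Pr[y\in F\mid X]\le\varepsilon\qquad(y\in U).\tag{2}
$$

**A Remark on Corpus Size.** We take "every corpus" to include every length $n\ge0$. Das and Srivastava state the assumption without a restriction on length, although their proofs use only one length. Kalai and Vempala fix the length. Our examples satisfy the assumption at all lengths, so they apply under either reading.

Our lower bounds need the unrestricted reading. Let $p$ be uniform on the graph of a random polynomial of degree at most $n<K$, evaluated at $K$ points of a finite field $\mathbb F$. For corpora of length at most $n$, Assumption 2.3 holds with $r=K/(K-n)$. Yet $(n+1)\log_2|\mathbb F|$ bits reveal all $K$ facts.

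**Innovation Implies Hallucination.** The bounds we build on are the following.

**Theorem 2.4 (Theorems A.2 and A.3 in Das and Srivastava, 2026).** Let $D$ be $(K,r)$-regular and let $g=\mathcal A(X)$ use no feedback. Conditioned on $X$:

1. For $\delta\in(rK/|U|,1)$, we have $g(H)\ge g(U)\bigl(1-\frac{rK}{\delta|U|}\bigr)$ with probability at least $1-\delta$.
2. We have $g(H)\ge g(U)/(K+1)$ with probability at least $1-rK/|U|$.

## 3 Innovation and the Structure of Unseen Facts

Throughout this section $D$ is $(K,r)$-regular, and all probabilities are conditioned on a fixed corpus $X$.

Imagine sampling from $p$ forever after $X$. Every fact eventually appears. Let $Y$ list the elements of $F\cap U$ in order of first appearance, and write $\sigma\preceq Y$ if $\sigma$ is a prefix of $Y$.

**Observation 3.1.** If $\Pr[\sigma\preceq Y]>0$ and $y\in U$ does not occur in $\sigma$, then $\Pr[y\in F\mid\sigma\preceq Y]\le\varepsilon$.

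*Proof.* For empty $\sigma$ this is (2). Otherwise, partition the event $\sigma\preceq Y$ according to the corpus seen when the last entry of $\sigma$ first appears. There are countably many such corpora, and none contains $y$. Apply (2) to each and average. ∎

### 3.1 The Probability of Innovating without Hallucinating

**Theorem 3.2 (Failure probability).** If a model without feedback gives positive probability to exactly $s\ge1$ unseen statements, then

$$
\Pr[g(H)=0]\le\prod_{i=1}^{s}\frac{i\varepsilon}{1+(i-1)\varepsilon}.
$$

*Proof.* Let $S$ be the set of these statements. Put $Z=|S\cap F|$ and $A_j=\mathbb E(Z-j)_+$. By (2), $A_0\le s\varepsilon$.

For $1\le j<s$, the event $Z\ge j$ is the disjoint union of the events $\sigma\preceq Y$, over prefixes $\sigma$ that end at their $j$-th element of $S$. Observation 3.1 applies to the remaining $s-j$ elements, so

$$
A_j\le(s-j)\varepsilon\Pr[Z\ge j]=(s-j)\varepsilon\,(A_{j-1}-A_j).
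$$

Hence $\Pr[Z=s]=A_{s-1}\le s\varepsilon\prod_{i=1}^{s-1}\frac{i\varepsilon}{1+i\varepsilon}$, which is the stated product. ∎

### 3.2 Covering the Unseen Facts

For fixed $\varepsilon$, this product decays only polynomially in $s$. A union bound over exponentially many feedback messages therefore fails. We instead separate the facts into a part covered by an independent random set and a small remainder.

**Theorem 3.3 (Covering theorem).** For every $\beta\in(0,1)$ there is a coupling of $p$ with a set $R\subseteq U$, containing each element independently with probability $\beta$, such that

$$
\Pr[y\in F\setminus R]\le\varepsilon(1-\beta)^{1/\varepsilon}\qquad\text{for every }y\in U.
$$

In particular, $F\cap U\subseteq R$ with probability at least $1-rKe^{-\beta/\varepsilon}$.

The idea is to give each statement an independent threshold. A statement is discovered when its accumulated chance of discovery reaches that threshold. Regularity limits this accumulation, so nearly all facts have small thresholds.

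*Proof.* For each prefix $\sigma$ of positive probability, define

$$
\lambda_\sigma(y)=\Pr[\sigma y\preceq Y\mid\sigma\preceq Y],\qquad \lambda_\sigma(\dagger)=\Pr[Y=\sigma\mid\sigma\preceq Y].
$$

These numbers sum to one. Consider the continuous-time Markov chain that starts at the empty list and, in state $\sigma$, appends the symbol $v\in U\cup\{\dagger\}$ at rate $\lambda_\sigma(v)$. All rates are zero once $\dagger$ is appended. The final list has the law of $Y$. By Observation 3.1, from any state not containing $y$, the chain later appends $y$ with probability at most $\varepsilon$.

We realize the chain as follows. Give each symbol $v$ an independent exponential threshold $\xi_v$ of mean one. With $\sigma(t)$ denoting the state at time $t$, define the *exposure*

$$
\Lambda_v(t)=\int_0^t\lambda_{\sigma(u)}(v)\,du.
$$

Append $v$ when its exposure reaches $\xi_v$. By memorylessness and induction on the jumps, the residual thresholds of the unused symbols are independent mean-one exponentials, given the trajectory so far. The process therefore has the required rates.

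Call its final list $Y$, and draw $p$ from its conditional law given $X$ and $Y$. Set

$$
R=\{y\in U:\xi_y\le-\ln(1-\beta)\}.
$$

Both $p$ and $R$ have the required laws.

Fix $y\in U$. Let $\Lambda^\circ$ be the final exposure of $y$ in the run where $\xi_y$ is replaced by $\infty$. This variable is independent of $\xi_y$, and the two runs agree until the exposure of $y$ reaches $\xi_y$. Up to null events, $y\in F$ thus holds exactly when $\xi_y\le\Lambda^\circ$. Consequently,

$$
G(x):=\Pr[y\in F,\ \xi_y>x]=\int_x^\infty e^{-u}\Pr[\Lambda^\circ\ge u]\,du.
$$

In the actual run, let $\tau$ be the first time at which $\Lambda_y=x$. This is a stopping time of the chain. The event that $\tau$ is finite and $y$ is still unlisted at $\tau$ is $\{\Lambda^\circ\ge x,\ \xi_y>x\}$. It contains the event defining $G(x)$. The strong Markov property now gives

$$
G(x)\le\varepsilon e^{-x}\Pr[\Lambda^\circ\ge x]=-\varepsilon G'(x)
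$$

for almost every $x$. Since $G$ is absolutely continuous, $e^{x/\varepsilon}G(x)$ is nonincreasing. Also $G(0)\le\varepsilon$. Taking $x=-\ln(1-\beta)$ proves the first claim, and summing over $y$ proves the second. ∎

## 4 Lower Bounds on Hallucination Rate under Feedback

### 4.1 A Chernoff-style Lower Bound on the Hallucination Rate

**Theorem 4.1 (Chernoff-style bound).** Let $D$ be $(K,r)$-regular, and let the model have breadth $T$ and $b$ bits of feedback. For every corpus $X$, every $\beta\in(0,1)$ and all $0<\theta<a\le1$,

$$
\Pr[\operatorname{acc}(g)\ge a\mid X]\le2^be^{-T\,d(a-\theta\|\beta)}+\frac{\varepsilon}{\theta}\min\Bigl\{2^b,\frac NT\Bigr\}(1-\beta)^{1/\varepsilon}.
$$

*Proof.* Couple $p$ and $R$ by Theorem 3.3, and then draw $W$. Let $g_w$ be $\mathcal A(X,w)$ conditioned on $U$. If $\operatorname{acc}(g)\ge a$, then $g_W(R)\ge a-\theta$ or $g_W(F\setminus R)\ge\theta$.

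Fix $w$ and $\nu\ge0$. Since $Tg_w(y)\le1$, independence and Jensen's inequality give

$$
\mathbb E\,e^{\nu Tg_w(R)}\le\prod_{y\in U}(1-\beta+\beta e^\nu)^{Tg_w(y)}=(1-\beta+\beta e^\nu)^T.\tag{3}
$$

Markov's inequality, optimized over $\nu$, yields $\Pr[g_w(R)\ge a-\theta]\le e^{-Td(a-\theta\|\beta)}$. A union bound over $w$ gives the first term.

For the second term, note that

$$
g_W(F\setminus R)\le\sum_{y\in U}\mathbf 1[y\in F\setminus R]\max_wg_w(y),\qquad\sum_{y\in U}\max_wg_w(y)\le\min\{2^b,N/T\}.
$$

Apply Theorem 3.3 and Markov's inequality. ∎

**Corollary 4.2 (No feedback).** If $b=0$ and $\delta\in(0,1)$, then with probability at least $1-\delta$ given $X$,

$$
g(H)\ge g(U)\Bigl(1-\varepsilon-\bigl(\sqrt\varepsilon+T^{-1/2}\bigr)^2\ln\frac2\delta\Bigr).
$$

*Proof.* Put $\ell=\ln(2/\delta)$. Take $\theta=\varepsilon$, $\beta=1-e^{-\varepsilon\ell}\le\varepsilon\ell$ and $a=\varepsilon+(\sqrt\varepsilon+T^{-1/2})^2\ell$. We may assume $a\le1$. The Hellinger bound gives $d(a-\theta\|\beta)\ge(\sqrt{a-\theta}-\sqrt\beta)^2\ge\ell/T$. Each term in Theorem 4.1 is therefore at most $\delta/2$. ∎

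### 4.2 Exactly Regular Facts

When $r=1$ the assumption is far more restrictive. The following is proved in Appendix A.

**Proposition 4.3 (Regular Facts forces symmetry).** A $K$-sparse meta-distribution has Regular Facts if and only if it is invariant under all permutations of $\Omega$. In that case every model with breadth $T$ and $b$ bits of feedback satisfies

$$
\Pr[\operatorname{acc}(g)\ge a\mid X]\le2^be^{-T\,d(a\|K/N)}.
$$

### 4.3 The Exact Price of Accuracy

Let $N\to\infty$, with integers $T<K$ satisfying

$$
K=o(N),\qquad\ln N=o(T),\qquad\ln\ln(N/K)=o(L),\quad\text{where }L:=\ln(K/T).\tag{4}
$$

In particular $L\to\infty$. The corpus size $n$ may be any function of $N$.

**Theorem 4.4 (Main theorem).** Fix $r\ge1$, $a\in(0,1]$ and $c>0$. Assume (4), and define $\beta^*$ by (1).

1. If $b\ln2\le T(d(a\|\beta^*)-c)$, then $\Pr[\operatorname{acc}(g)\ge a\mid X]=o(1)$. This holds uniformly over $(K,r)$-regular meta-distributions, corpora, and models with breadth $T$ and $b$ bits of feedback.
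2. There are a $(K,r)$-regular meta-distribution and a model with breadth $T$, $g(U)=1$ and $b\ln2\le T(d(a\|\beta^*)+c)$, for which $\Pr[\operatorname{acc}(g)\ge a]=1-o(1)$.

We use two elementary estimates, proved in Appendix B:

$$
\begin{aligned}
d(a\|\beta_1)-d(a\|\beta_2)&\le\ln(\beta_2/\beta_1)&&(\beta_1\le\beta_2),\\
d(a\|\beta)-d(a-\theta\|\beta)&\le\theta\ln\frac e{\theta\beta}&&(0<\theta\le a).
\end{aligned}\tag{5}
$$

Also, by concavity, multiplying $x>0$ by $1+o(1)$ multiplies $1-e^{-x}$ by $1+o(1)$.

*Proof of part 1.* For $r=1$, use Proposition 4.3. For $r>1$, apply Theorem 4.1 with

$$
\theta=\frac1{\ln^2(1/\varepsilon)},\qquad\beta=1-(\theta^2T/K)^\varepsilon.
$$

The second term is at most $r\theta=o(1)$. By (4), $\ln(1/\theta)=o(L)$, so $\beta=(1+o(1))\beta^*$. Moreover $\beta\ge\varepsilon/2$ for large $N$, so $\theta\ln(e/(\theta\beta))=o(1)$. Now (5) gives $d(a-\theta\|\beta)\ge d(a\|\beta^*)-o(1)$. The first term is thus at most $e^{-T(c-o(1))}=o(1)$. ∎

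**Corollary 4.5 (A sparsity threshold).** Fix $r>1$ and assume (4).

1. Suppose $\varepsilon L\to0$. In every $(K,r)$-regular meta-distribution, every model with breadth $T$ and $O(T)$ bits of feedback has $g(H)=(1-o(1))g(U)$ with probability $1-o(1)$.
2. Suppose $\varepsilon L\to\infty$. In some $(K,r)$-regular meta-distribution, a model with breadth $T$ and $\log_2N$ bits of feedback has $g(U)=1$ and $g(H)=o(1)$ with probability $1-o(1)$.

The first part follows because $\beta^*\to0$, so that $d(a\|\beta^*)\to\infty$ for every fixed $a>0$. The second parts of the theorem and the corollary are proved in Section 5.3.

**Comparison with the Das–Srivastava Bounds.** The bounds in Theorem 2.4 vary continuously with $r$. The optimal asymptotic bounds under feedback do not. Take $K=\lfloor N/\sqrt{\ln N}\rfloor$ and $T=\lceil N^{0.9}\rceil$. At $r=1$, accuracy $1/2$ requires $\Omega(N^{0.9}\ln\ln N)$ bits. At $r=1.01$, accuracy $1-o(1)$ can be reached with $\log_2N$ bits.

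## 5 Matching Examples

### 5.1 Topics of Hidden Depth

We divide a small part of $\Omega$ into topics. Each topic has a random number of facts, its *depth*, and their probabilities decrease geometrically. A corpus can show that a topic is at least so deep, but gives almost no evidence that it is deeper. Feedback can name a very deep topic directly.

The parameters are positive integers $M,s,z,h$ with $z\le s$ and $3h<K$, and reals $q\ge2$, $\eta\in(0,1/4]$ and $\rho\in(0,1]$. Partition $\Omega$ into *topics* $B_1,\dots,B_M$ of size $s$ and a *background* $B_0$. For $0\le j\le s$, put

$$
\pi_j=\prod_{i=0}^{j-1}\frac{s-i}{s-i+q-1}.
$$

Appendix B verifies that

$$
\sum_{i=j+1}^s\pi_i=\frac{s-j}{q}\,\pi_j,\qquad\pi_j\ge(1-j/s)^{q-1}.\tag{6}
$$

Let $Z\in\{0,\dots,z\}$ satisfy $\Pr[Z\ge j]=\pi_j$ for $j\le z$. By (6),

$$
\mathbb E[Z-j\mid Z\ge j]\le(s-j)/q.\tag{7}
$$

Draw $p$ as follows.

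1. Draw independent copies $Z_1,\dots,Z_M$ of $Z$, conditioned on $\Sigma:=\sum_iZ_i\le h$.
2. Give topic $i$ the weights $\rho\eta/M,\ \rho\eta^2/M,\ \dots,\ \rho\eta^{Z_i}/M$.
3. Give the background $K-h-\Sigma$ *rare* weights, each equal to $\frac{\rho\eta^z}{MK}N^{-3\Sigma/h}$. Give it also $h$ equal *common* weights, chosen to make the total mass one.
4. Independently in each block, pad the weights with zeros and assign them to statements by a uniformly random permutation.

The topics have total mass at most $\rho/3$, and the rare weights have total mass at most $\rho\eta^z/M\le1/4$. The common weights are therefore positive, and $|F|=K$.

The factor $N^{-3\Sigma/h}$ handles corpora that contain nearly all the facts. For these corpora, regularity requires every remaining posterior to be tiny.

**Lemma 5.1 (Regularity of the construction).** This meta-distribution is $(K,r)$-regular provided that

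$$
\frac1{(1-2\eta)q}\le\frac{r(K-3h)}N,\qquad Ms\le\Bigl(1-\frac1r\Bigr)(N-K).\tag{8}
$$

*Proof.* The second condition gives $|B_0|\ge K$, so the construction is well defined. Fix a corpus $X$ of positive probability and any length, and let $k=|O|$. We must show that $\Pr[y\in F\mid X]\le r(K-k)/(N-k)$ for $y\in U$. This is trivial if $k=K$, so assume $k<K$.

If $y\in B_0$, symmetry within $B_0\cap U$ bounds the posterior by $(K-k)/(N-Ms-k)$. This suffices by (8).

Now let $y\in B_i$ with $i\ge1$, and put $j=|O\cap B_i|$. Condition also on all depths other than $Z_i$. Given the depths, the likelihood of $X$ factors over the blocks. When $Z_i=\ell$, write $f(\ell)$ for the factor from $B_i$ and $f_0(\ell)$ for the factor from $B_0$. Set $f_0(\ell)=0$ if $\Sigma>h$. Let $\mu$ be the law of $Z$ given $Z\ge j$. The posterior probability that $Z_i=\ell$ is proportional to $\mu(\ell)f(\ell)f_0(\ell)$.

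*The topic factor is almost constant.* We claim that

$$
f(j)\le f(\ell)\le\frac{f(j)}{1-2\eta}\qquad(j\le\ell\le z).\tag{9}
$$

Up to a constant independent of $\ell$, the factor $f(\ell)$ is the sum of $\eta^{\sum_vn_v\iota(v)}$ over injections $\iota:O\cap B_i\to\{1,\dots,\ell\}$. Here $n_v$ is the multiplicity of $v$ in $X$. This gives the first inequality.

For the second, fix the relative order $v_1,\dots,v_j$ of the observed statements under $\iota$. Write $\iota(v_u)=u+e_1+\dots+e_u$, with integer gaps $e_u\ge0$. The term with no gaps belongs to $f(j)$. Each $n_v\ge1$, so the gaps multiply this term by at most $\prod_u\eta^{e_u(j-u+1)}$. Summing over all gaps gives a factor of at most

$$
\prod_{u\ge1}(1-\eta^u)^{-1}\le\Bigl(1-\frac\eta{1-\eta}\Bigr)^{-1}\le\frac1{1-2\eta}.
$$

Summing over the relative orders proves (9).

*The background factor is nonincreasing.* Increasing $Z_i$ by one turns one rare weight into zero and multiplies the others by $N^{-3/h}$. It adds topic mass at least $\rho\eta^z/M$, which is at least the entire rare mass. So the common weights do not increase either. The background weight vector is thus coordinatewise nonincreasing in $\ell$, and hence $f_0$ is nonincreasing.

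By symmetry within $B_i\cap U$ and (9), the posterior probability that $y\in F$ is at most

$$
\frac1{1-2\eta}\cdot\frac{\mathbb E_\mu[(Z-j)f_0(Z)]}{(s-j)\,\mathbb E_\mu f_0(Z)}.\tag{10}
$$

**Case 1: $k\le3h$.** An increasing and a nonincreasing function of $Z$ have nonpositive covariance. By (7), expression (10) is therefore at most $1/((1-2\eta)q)$. This suffices by (8).

**Case 2: $k>3h$.** There are at most $h$ topic facts and exactly $h$ common facts. Every nonzero term of $f_0(\ell)$ therefore contains more than $h$ rare weights. Comparing terms gives $f_0(\ell)\le N^{-3}f_0(j)$ for $\ell>j$. Also

$$
\mu(j)\ge\frac{q-1}{s-j+q-1}\ge\frac1{s+1}\ge\frac1N.
$$

By (7) and $(1-2\eta)q\ge1$, expression (10) is at most $N^{-2}\le r(K-k)/(N-k)$.

Averaging over the other depths finishes the proof. ∎

### 5.2 Sharpness without Feedback

**Proposition 5.2.** Fix $r>1$, and let $K=o(N)$ and $1\le s=o(K)$. Let $n$ and $\kappa>0$ be arbitrary. For large $N$ there are $\varepsilon'=(1-o(1))\varepsilon$, a $(K,r)$-regular meta-distribution, and a model without feedback that is uniform on $s$ unseen statements, such that

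$$
\Pr[g(H)=0]\ge\prod_{i=1}^s\frac{i\varepsilon'}{1+(i-1)\varepsilon'}-\kappa,\qquad
\Pr\Bigl[\operatorname{acc}(g)\ge\frac js\Bigr]\ge\Bigl(1-\frac js\Bigr)^{1/\varepsilon'}-\kappa
$$

for all $0\le j\le s$. The probabilities are over $p$ and $X$.

*Proof.* Take $M=1$, $z=h=s$, $\eta\to0$ and $\varepsilon'=1/q=(1-2\eta)r(K-3s)/N$. Then (8) holds for large $N$. Choose $\rho$ with $n\rho\le\kappa$, so that $B_1\subseteq U$ with probability at least $1-\kappa$.

Let $g$ be uniform on $B_1$ in that event, and on any $s$ unseen statements otherwise. Since $\Pr[Z_1\ge j]=\pi_j$, the claims follow from the formula for $\pi_s$ and from (6). ∎

Theorem 3.2 is therefore sharp up to replacing $\varepsilon$ by $(1-o(1))\varepsilon$. In addition, the accuracy reaches $1-\delta^{\varepsilon'}-1/s$ with probability at least $\delta-\kappa$. When $1/\varepsilon\ll s$ and $1\ll\ln(1/\delta)\ll1/\varepsilon$, this matches Corollary 4.2, including the leading constant.

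The same example shows that the covering theorem is sharp. Take the empty corpus and $\beta=j/s$. By (6), every coupling satisfies

$$
\frac1s\sum_{y\in B_1}\Pr[y\in F\setminus R]\ge\frac{\mathbb E(Z_1-j)_+-\mathbb E\bigl||R\cap B_1|-j\bigr|}s\ge\varepsilon'(1-\beta)^{1/\varepsilon'}-\frac1{\sqrt s}.
$$

### 5.3 Sharpness with Feedback

The feedback first names topics in which facts have density about $\beta^*$. It then raises the accuracy to $a$ using a standard random covering code, constructed in Appendix B.

**Lemma 5.3.** Let $1\le t<z\le s$, $a\in(0,1]$ and $\beta'=(z-t)/s$. An $s$-element set has a family of at most $6s^4e^{t\,d(a\|\beta')}$ subsets of size $t$ with the following property. With probability at least $1-e^{-t}$, a uniformly random $z$-subset meets some member of the family in at least $at$ elements.

*Proof of Theorem 4.4, part 2.* Choose any $\gamma\to0$ with $\gamma\ge1/L$. Put $h=\lfloor\gamma K\rfloor$ and $\rho=\gamma/(n+1)$. In both cases below, the model outputs the uniform distribution on $U$ whenever the message fails to name at least $T$ statements, all unseen. It therefore always has breadth $T$.

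**Case 1: $r=1$.** Let $p$ be a uniformly random permutation of a vector with $K$ positive entries, $h$ of which carry mass at least $1-\rho$. Then $|O|\le h$ with probability $1-o(1)$. Given $X$, the set $F\cap U$ is a uniform $(K-|O|)$-subset of $U$.

Apply Lemma 5.3 to $U$ with $t=T$, so that $\beta'=(1-o(1))K/N$. The message names a suitable member of the family, and $g$ is uniform on it. By (4) and (5), the cost is $T\,d(a\|K/N)+o(T)$ nats.

**Case 2: $r>1$.** Choose an integer $m\ge1$ with $m\ln N=o(T)$; for example, $m=1$. Put $t=\lceil T/m\rceil$, so that $T\le mt\le T+m\le2T$ and $\ln N=o(t)$. Use the construction of Section 5.1 with

$$
\eta=\gamma,\qquad\frac1q=(1-5\gamma)\varepsilon,\qquad\beta_0=1-\Bigl(\frac T{\gamma^5K}\Bigr)^{1/q},
$$

$$
z=\lceil t/\gamma\rceil,\qquad s=\lceil z/\beta_0\rceil,\qquad M=\lfloor\gamma^2N/s\rfloor.
$$

*The parameters are valid.* Since $\ln(1/\gamma)\le\ln L=o(L)$, we have $\beta_0=(1-o(1))\beta^*$. For large $N$ we also have $\beta_0\ge1/(2q)\ge K/(4N)$, and hence $s\le16tN/(\gamma K)$. As $\gamma^3K/t\ge e^L/L^3\to\infty$, it follows that

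$$
M\ge\frac{\gamma^3K}{32t}\ge1.
$$

Both conditions in (8) hold for large $N$, because $1-5\gamma\le(1-2\gamma)(1-3\gamma)$ and $Ms\le\gamma^2N$.

*There are enough deep topics.* Call topic $i$ *full* if $Z_i=z$. Before conditioning on $\Sigma\le h$, the number of full topics is binomial. By (6), its mean is

$$
M\pi_z\ge M(1-\beta_0)^q\ge\frac T{32\gamma^2t}\ge\frac m{64\gamma^2}.
$$

Chebyshev's inequality gives at least $m$ full topics with probability $1-o(1)$. The conditioning removes probability at most $r\gamma$, since (7) gives $\mathbb E\Sigma\le Ms/q\le r\gamma^2K$. So the conclusion also holds after conditioning. Further, the corpus misses all topics with probability at least $1-n\rho=1-o(1)$.

*The message.* Given the depths, the facts of a full topic form a uniform $z$-subset of it. Fix a family from Lemma 5.3 in every topic, noting that

$$
\beta'=(z-t)/s=(1-o(1))\beta^*.
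$$

With probability at least $1-Ne^{-t}=1-o(1)$, every full topic has a member of its family containing at least $at$ facts. The message names $m$ full topics and one such member in each. The model outputs the uniform distribution on their union. This consists of $mt\ge T$ unseen statements and has accuracy at least $a$.

Finally, (5) and $d(a\|\beta')\le\ln(1/\beta')\le\ln N$ give

$$
b\ln2\le mt\,d(a\|\beta')+m\ln(6N^5)\le T\,d(a\|\beta^*)+o(T).\qquad∎
$$

*Proof of Corollary 4.5, part 2.* Use Case 2 with $m=1$. The message names one full topic, which takes at most $\log_2N$ bits. Let $g$ be uniform on that topic if it is unseen, and on $U$ otherwise. A topic has $s\ge T$ statements. With probability $1-o(1)$, the accuracy is $z/s=(1-o(1))\beta^*$, which tends to one. ∎

## 6 Discussion

**Ordinary Labels Suffice.** The example with $K\approx N/\sqrt{\ln N}$ and $T\approx N^{0.9}$ does not need an all-knowing teacher. It has at most $N^{0.1}$ topics. Ask for true-or-false labels on $\lceil\ln^2N\rceil$ random statements from each. By Hoeffding's inequality, with probability $1-o(1)$ these labels estimate every topic's density of facts within $(\ln N)^{-1/4}$. Choosing the best topic turns $O(N^{0.1}\ln^2N)$ labels into at least $N^{0.9}$ new statements, almost all true.

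**The Role of Unequal Frequencies.** Suppose every $p$ is uniform on exactly $K$ facts. Conditioning on a corpus is then the same as conditioning on $O\subseteq F$. Applying (2) repeatedly gives $\Pr[S\subseteq F\mid X]\le\varepsilon^{|S|}$ for $S\subseteq U$. The argument in Appendix A then gives the bound of Proposition 4.3 with $\varepsilon$ in place of $K/N$. The jump at $r=1$ therefore disappears for such meta-distributions.

The topic facts in our example are rare, but they need not be exponentially rare. Every fact has probability at least $\rho\eta^zN^{-5}$. If $1/\gamma$ and $t/\ln N$ grow slowly enough, this is at least $N^{-\omega}/(n+1)$, for any prescribed $\omega\to\infty$.

**Scope.** We measure the amount of feedback and place no restriction on its form or on computation. The lower bounds thus apply to every feedback mechanism, although a particular mechanism may need more. We have not determined the behavior when $r$ tends to one together with $N$.

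## 7 Conclusion

Regularity says that training data cannot single out an unseen fact. We have shown that, when it holds for every corpus, it also limits every other source of information, and we have found the exact limit. For approximately regular facts, the equivalence between innovation and hallucination survives a constant number of feedback bits per statement when $(K/N)\ln(K/T)$ tends to zero. When that quantity tends to infinity, logarithmically many bits can reduce hallucination to a vanishing fraction of innovation.

## A The Exact Regular Facts Assumption

*Proof of Proposition 4.3.* Permutation invariance clearly implies Regular Facts.

Conversely, assume Regular Facts and fix $y\ne y'$. Every monomial $Q(p)$ in the other coordinates is the likelihood of a corpus avoiding $y$ and $y'$. Hence

$$
\mathbb E\bigl[Q(p)\mathbf 1[p(y)=0]\bigr]=\mathbb E\bigl[Q(p)\mathbf 1[p(y')=0]\bigr].
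$$

Both sides vanish if that corpus has probability zero. Moments determine finite measures on a cube, so the other coordinates have the same measure on $\{p(y)=0\}$ as on $\{p(y')=0\}$. On either event, those coordinates determine $p$. The transposition $\tau=(y\ y')$ therefore maps the restriction of $D$ to the first event onto its restriction to the second.

For $S\subsetneq\Omega$, let $D_S$ be the restriction of $D$ to $\{F=S\}$. We have shown that $\tau$ maps $D_S$ to $D_{\tau S}$ whenever it moves a point outside $S$. If instead $y,y'\in S$, choose $v\notin S$ and write

$$
(y\ y')=(y'\ v)(y\ y')(y\ v).
$$

Applied from right to left, each factor moves a point outside the current support: first $v$, then $y$, then $y'$. Thus every transposition $\tau$ maps $D_S$ to $D_{\tau S}$. Since $K<N$, summing over $S\subsetneq\Omega$ proves invariance.

Given $X$, the posterior is invariant under permutations of $U$. Given also its size, $F\cap U$ is therefore a uniform subset of $U$. It follows that $\Pr[S\subseteq F\mid X]\le(K/N)^{|S|}$ for all $S\subseteq U$. In the notation of (3),

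$$
e^{\nu Tg_w(F)}=\prod_{y\in U}\Bigl(1+\bigl(e^{\nu Tg_w(y)}-1\bigr)\mathbf 1[y\in F]\Bigr).
$$

The expansion of this product has nonnegative coefficients. Its expectation is thus at most that for an independent set of density $K/N$. Inequality (3), Markov's inequality and a union bound over $w$ finish the proof. ∎

## B Proofs Omitted from the Main Text

*Proof of (5).* For the first estimate, integrate

$$
-\partial_\beta d(a\|\beta)=\frac{(a-\beta)_+}{\beta(1-\beta)}\le\frac1\beta.
$$

For the second, use $\partial_ad(a\|\beta)\le\ln\frac1\beta+\ln\frac1{1-a}$. The integral of the last term over a subinterval of $[0,1]$ of length $\theta$ is at most $\theta\ln(e/\theta)$. ∎

*Proof of (6).* The identity holds for $j=s$. If it holds for $j+1$, then

$$
\sum_{i=j+1}^s\pi_i=\pi_{j+1}\Bigl(1+\frac{s-j-1}q\Bigr)=\frac{s-j}q\,\pi_j.
$$

For the inequality, multiply the bounds $\frac u{u+q-1}\ge e^{-(q-1)/u}\ge\bigl(\frac{u-1}u\bigr)^{q-1}$ over $u=s-j+1,\dots,s$. ∎

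*Proof of Lemma 5.3.* Fix a $z$-subset and draw $t$ distinct elements uniformly at random. Given the earlier draws, each draw lies in the subset with probability at least $\beta'$. Put $u=\lceil at\rceil$. The probability $P$ of at least $u$ hits satisfies

$$
P\ge\Pr[\operatorname{Bin}(t,\beta')\ge u]\ge\frac{e^{-t\,d(u/t\|\beta')}}{t+1}\ge\frac{\beta'}{et(t+1)}\,e^{-t\,d(a\|\beta')}.
$$

For $u/t\ge\beta'$, the middle inequality is the method-of-types lower bound on $\Pr[\operatorname{Bin}(t,\beta')=u]$ (Cover and Thomas, 2006, Section 11.1). For $u/t<\beta'$, first decrease $\beta'$ to $u/t$. The last inequality follows from (5) with $\theta=1/t$.

Now draw $\lceil t/P\rceil$ independent uniform $t$-subsets. Since $t+1\le s$ and $1/\beta'\le s$, their number is at most $6s^4e^{t\,d(a\|\beta')}$. For each $z$-subset, all of them fail with probability at most $e^{-t}$. Averaging over the $z$-subset shows that some fixed family has the required property. ∎
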